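\documentclass[onecolumn,twoside,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\big\langle #1,\,#2\big\rangle}
\newcommand{\define}{\coloneqq}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
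\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}

\begin{document}

\title{A Short Convergence Proof for DOLPHIn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem for DOLPHIn, the method of Tillmann, Eldar and Mairal for phase retrieval with a learned dictionary: every accumulation point of the iterates is stationary. We treat the sparse codes by looking one iteration forward, and the image and dictionary by looking one iteration back. It then becomes unnecessary to show that successive codes or successive dictionaries are close. The only tools are completing a square and the angle inequality for projections onto convex sets. Of the original hypotheses, we use only the lower bound on the step sizes, which holds automatically under backtracking.
\end{abstract}

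\begin{IEEEkeywords}
Dictionary Learning, Phase Retrieval, Block-Coordinate Descent
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{R}{ecovering} an image from noisy measurements without phase is easier if its patches are sparse in some dictionary. The DOLPHIn algorithm of Tillmann, Eldar and Mairal~\cite{TEM16} learns such a dictionary during the reconstruction. Each iteration applies a shrinkage step to the sparse codes~$\A$, a projected gradient step to the image~$\X$, and a pass of exact minimizations to the columns, or atoms, of the dictionary~$\D$. The main theoretical result~\cite[Theorem~2]{TEM16} says that, under certain boundedness assumptions, all accumulation points of this process are stationary.

The usual way to prove such a statement is to show that the change in every variable tends to zero. All intermediate points of an iteration then share their limits, and the optimality conditions of the updates combine into stationarity. This requires a decrease estimate for each variable, with uniform constants.

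In this work, we observe that much less is needed. The codes are updated \emph{first}, so they can be treated in the iteration that leaves a given iterate, before anything else has moved. The image and the atoms can be treated in the iteration that arrives at this iterate, where the codes already have their final value. In that iteration, the outdated atoms matter only through the product~$\D\A$. Each atom update is a Euclidean projection in terms of this product, which controls its movement at once. The resulting proof invokes no convergence theorem and has fewer hypotheses than the original one.

Section~\ref{sec:problem} states the problem and reviews earlier arguments. Section~\ref{sec:algo} contains the algorithm and the complete proof, and Section~\ref{sec:conclusion} compares it with the usual one. Two appendices, on which the proof does not depend, concern the step sizes and the indexing of the pseudocode in~\cite{TEM16}.

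\section{Dictionary Learning Meets Coordinate Descent}\label{sec:problem}
Let $\Y$ be a real matrix of measurements and $\cF$ a complex-valued linear measurement operator. Let $\cE(\X)=(\vx^1,\dots,\vx^p)\in\R^{s\times p}$ be the linear map that lists the patches of an image. Given $\lambda,\mu>0$, the problem of~\cite{TEM16} is
\begin{equation}\label{eq:problem}
  \min\ f(\A,\X,\D)\define g(\X,\D\A)+\lambda\sum_{i=1}^p\norm{\va^i}_1
  \quad\text{s.t.}\quad \A\in\R^{n\times p},\ \X\in\cX,\ \D\in\cD,
\end{equation}
where
\[
  g(\X,\Z)\define\tfrac14\big\lVert\Y-\lvert\cF(\X)\rvert^2\big\rVert^2+\tfrac{\mu}{2}\norm{\cE(\X)-\Z}^2 .
\]
Here, $\va^i$ is the $i$-th column of $\A$, $\cX\define[0,1]^{N_1\times N_2}$, and $\cD$ consists of the real $s\times n$ matrices whose columns satisfy $\norm{\vd^j}\leq1$. The squared modulus is taken entrywise. Unmarked norms and inner products are Euclidean (Frobenius, for matrices).

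\subsection{Prior and Related Work}\label{subsec:prior}
The proof in~\cite[Appendix~B]{TEM16} identifies each update with a step of the coordinate gradient descent method of Tseng and Yun, verifies that method's line-search condition, and appeals to a variant of~\cite[Theorem~1(e)]{TY09}. The shortest existing alternative we know of is to specialize the analysis of block proximal gradient methods by Bolte, Sabach and Teboulle~\cite{BST14} or Xu and Yin~\cite[Section~2.1]{XY17}, which follows the pattern described in the introduction. One may also adapt the argument of Razaviyayn, Hong and Luo~\cite[Theorem~2]{RHL13}, which requires unique minimizers in all block subproblems except at most one. Later papers on phase retrieval with a learned dictionary, such as~\cite{LTYEP22}, analyze different algorithms.

Our ingredients are classical, and the contribution is to combine them so that most of the usual estimates disappear. The surrogate function for the shrinkage step is due to Daubechies, Defrise and De~Mol~\cite{DDD04}. Our forward step is the single-block majorization argument of~\cite[Theorem~1]{RHL13}. Viewing a limit point both as the end of one cycle and as the start of the next is how Grippo and Sciandrone~\cite{GS00} treat the first and last blocks of the Gauss--Seidel method. Luo and Tseng~\cite{LT92} follow a linear image of the iterates of coordinate descent, for a fixed matrix without zero columns; see also~\cite{KR14}. Finally, Hou, Chu and Liao~\cite{HCL24} have proved stationarity for a column-wise method in nonnegative matrix factorization without assuming that the columns stay away from zero.

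\subsection{Stationary Points and Projections}
As in~\cite{TY09}, a feasible point is \emph{stationary} if the one-sided derivative of $f$ in the direction of every other feasible point is nonnegative. Since $f$ is a polynomial plus a convex function of $\A$ alone, this derivative is the sum of the directional derivatives in the blocks $\A,\X,\vd^1,\dots,\vd^n$. It therefore suffices to check each block separately.

If $\vv$ is the point of a convex set $\cC$ nearest to $\vu$, then for all $\vc\in\cC$,
\begin{equation}\label{eq:proj}
  \ip{\vv-\vu}{\vc-\vv}\geq0
  \qquad\text{and}\qquad
  \norm{\vc-\vu}^2\geq\norm{\vv-\vu}^2+\norm{\vc-\vv}^2 .
\end{equation}
The first inequality holds because $\norm{\vv+t(\vc-\vv)-\vu}^2$ is minimized over $t\in[0,1]$ at $t=0$. The second follows from the first by expanding the square.

\section{Algorithmic Framework}\label{sec:algo}
DOLPHIn starts at a feasible point. Iteration $\ell$ takes $\W_{(\ell)}\define(\A_{(\ell)},\X_{(\ell)},\D_{(\ell)})$ to $\W_{(\ell+1)}$ by updating $\A$, $\X$ and $\D$, in this order. The theorem concerns an infinite run ($K_2=\infty$ in~\cite{TEM16}). The dictionary is frozen during the first $K_1$ iterations; these do not affect the set of accumulation points, so we discard them. We now describe the three updates and record one inequality for each.

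\subsection{Updating the Codes}\label{subsec:A}
Let $\cS_\tau(\vu)$ denote soft-thresholding, that is, the minimizer of $\tfrac12\norm{\va-\vu}^2+\tau\norm{\va}_1$ over $\va$. The new codes are
\[
  \va^i_{(\ell+1)}\define\cS_{\gamma^{a,i}_\ell\lambda/\mu}(\vu^i),
  \qquad
  \vu^i\define\va^i_{(\ell)}-\gamma^{a,i}_\ell\D_{(\ell)}^\top\big(\D_{(\ell)}\va^i_{(\ell)}-\vx^i_{(\ell)}\big).
\]
The step sizes $\gamma^{a,i}_\ell>0$ may or may not depend on $i$; let $\gamma^A_\ell$ be the smallest of them. In~\cite{TEM16}, they are either taken below $1/\norm{\D_{(\ell)}}_2^2$ (spectral norm) or found by the backtracking rule of~\cite{BT09}. For a least-squares term, that rule accepts a step size $\gamma$ exactly when the resulting increment $\vh$ satisfies $\norm{\D_{(\ell)}\vh}^2\leq\norm{\vh}^2/\gamma$. Either choice, made per column or for the whole matrix, thus ensures that
\[
  q(\A)\define\sum_{i=1}^p\frac{\norm{\va^i-\va^i_{(\ell)}}^2}{\gamma^{a,i}_\ell}-\norm{\D_{(\ell)}(\A-\A_{(\ell)})}^2
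\]
is nonnegative at $\A=\A_{(\ell+1)}$. Completing the square gives
\[
  Q(\A)\define f(\A,\X_{(\ell)},\D_{(\ell)})+\tfrac{\mu}{2}q(\A)
  =\text{const}+\sum_{i=1}^p\Big(\frac{\mu}{2\gamma^{a,i}_\ell}\norm{\va^i-\vu^i}^2+\lambda\norm{\va^i}_1\Big),
\]
so $\A_{(\ell+1)}$ minimizes $Q$. Hence, for every $\A$,
\begin{equation}\label{eq:A}
  f(\A_{(\ell+1)},\X_{(\ell)},\D_{(\ell)})\leq Q(\A_{(\ell+1)})\leq Q(\A)
  \leq f(\A,\X_{(\ell)},\D_{(\ell)})+\frac{\mu}{2\gamma^A_\ell}\norm{\A-\A_{(\ell)}}^2 .
\end{equation}

\subsection{Updating the Image}\label{subsec:X}
Put $\Z^0_\ell\define\D_{(\ell)}\A_{(\ell+1)}$ and $\Gam_\ell\define\nabla_{\X}g(\X_{(\ell)},\Z^0_\ell)$. The new image is the projection $\X_{(\ell+1)}\define\proj_{\cX}(\X_{(\ell)}-\gamma^X_\ell\Gam_\ell)$. For fixed $\eta\in(0,1)$ and $\bar\eta>0$, the Armijo rule of~\cite{TEM16} selects the largest $\gamma^X_\ell\in\{\bar\eta,\bar\eta\eta,\bar\eta\eta^2,\dots\}$ for which
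\begin{equation}\label{eq:armijo}
  g(\X_{(\ell+1)},\Z^0_\ell)\leq g(\X_{(\ell)},\Z^0_\ell)-\frac{1}{2\gamma^X_\ell}\norm{\X_{(\ell+1)}-\X_{(\ell)}}^2 .
\end{equation}
By the first inequality in~\eqref{eq:proj},
\begin{equation}\label{eq:X}
  \ip{\Gam_\ell+(\X_{(\ell+1)}-\X_{(\ell)})/\gamma^X_\ell}{\X-\X_{(\ell+1)}}\geq0
  \qquad\text{for all }\X\in\cX .
\end{equation}

\subsection{Updating the Atoms}\label{subsec:D}
For $j=1,\dots,n$ in turn, the atom $\vd^j$ is replaced by a minimizer of $\norm{\cE(\X_{(\ell+1)})-\D\A_{(\ell+1)}}$ over the unit ball, with the other atoms at their latest values.\footnote{This is the block-coordinate pass specified in Section~III-C and analyzed in Appendix~B of~\cite{TEM16}. The iteration subscripts in the pseudocode of that paper must be read accordingly; see our Appendix~\ref{app:order}.} Any minimizer is allowed, which includes the random reset of unused atoms in~\cite{TEM16}.

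Let $\Z^j_\ell$ be the value of $\D\A_{(\ell+1)}$ after $j$ of these replacements, so that $\Z^n_\ell=\D_{(\ell+1)}\A_{(\ell+1)}$. Writing $\A_{j\cdot}$ for the $j$-th row of $\A$, the products available in the $j$-th replacement form the convex set
\[
  \big\{\Z^j_\ell+(\vd-\vd^j_{(\ell+1)})(\A_{(\ell+1)})_{j\cdot}\,:\,\norm{\vd}\leq1\big\}.
\]
This set contains $\Z^{j-1}_\ell$, and its point nearest to $\cE(\X_{(\ell+1)})$ is $\Z^j_\ell$. So~\eqref{eq:proj} applies again:
\begin{equation}\label{eq:D}
  \ip{\Z^j_\ell-\cE(\X_{(\ell+1)})}{(\vd-\vd^j_{(\ell+1)})(\A_{(\ell+1)})_{j\cdot}}\geq0
  \qquad\text{whenever }\norm{\vd}\leq1 .
\end{equation}

\subsection{Convergence of the Algorithm}\label{subsec:conv}
We first add up the decrease over one iteration.

\begin{prop}\label{prop:descent}
For every $\ell$,
\begin{equation}\label{eq:descent}
  f(\W_{(\ell+1)})+\frac{1}{2\bar\eta}\norm{\X_{(\ell+1)}-\X_{(\ell)}}^2+\frac{\mu}{2}\sum_{j=1}^n\norm{\Z^j_\ell-\Z^{j-1}_\ell}^2
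  \leq f(\A_{(\ell+1)},\X_{(\ell)},\D_{(\ell)})\leq f(\W_{(\ell)}).
\end{equation}
\end{prop}
\begin{IEEEproof}
The right inequality is~\eqref{eq:A} with $\A=\A_{(\ell)}$. By~\eqref{eq:armijo} and $\gamma^X_\ell\leq\bar\eta$, the image update lowers $f$ by at least $\norm{\X_{(\ell+1)}-\X_{(\ell)}}^2/(2\bar\eta)$. By the second inequality in~\eqref{eq:proj} with $\vc=\Z^{j-1}_\ell$, the $j$-th atom update lowers $f$ by at least $\tfrac{\mu}{2}\norm{\Z^j_\ell-\Z^{j-1}_\ell}^2$. Summing gives the left inequality.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $\lambda,\mu>0$, and suppose that $\gamma^A_\ell,\gamma^X_\ell\geq\underline{\nu}$ for some $\underline{\nu}>0$ and all $\ell$. Then each accumulation point of $(\W_{(\ell)})$ is stationary for~\eqref{eq:problem}.
\end{thm}
\begin{IEEEproof}
Let $\W_{(\ell)}\to\bar\W=(\bar\A,\bar\X,\bar\D)$ along an infinite index set $\cL$. The limit is feasible, as $\cX$ and $\cD$ are closed. By~\eqref{eq:descent} and continuity, the whole sequence $f(\W_{(\ell)})$ decreases to $f(\bar\W)$. Hence the middle term of~\eqref{eq:descent} also tends to $f(\bar\W)$, and
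\begin{equation}\label{eq:small}
  \X_{(\ell+1)}-\X_{(\ell)}\to\mathbf{0},\qquad \Z^j_\ell-\Z^{j-1}_\ell\to\mathbf{0}\quad(j=1,\dots,n).
\end{equation}

\emph{One iteration forward.} Letting $\ell\to\infty$ in~\eqref{eq:A} with $\ell\in\cL$ yields
\[
  f(\bar\A,\bar\X,\bar\D)\leq f(\A,\bar\X,\bar\D)+\frac{\mu}{2\underline{\nu}}\norm{\A-\bar\A}^2\qquad\text{for all }\A .
\]
Put $\A=\bar\A+t\mH$, subtract the left side, divide by $t$ and let $t\downarrow0$. This shows that the derivative of $f$ at $\bar\W$ in any direction $\mH$ of the block $\A$ is nonnegative.

\emph{One iteration back.} Now let $\ell\to\infty$ with $\ell+1\in\cL$. Then $\X_{(\ell+1)}\to\bar\X$ and $\Z^n_\ell\to\bar\D\bar\A$. By~\eqref{eq:small}, also $\X_{(\ell)}\to\bar\X$ and $\Z^j_\ell\to\bar\D\bar\A$ for $j=0,\dots,n$. Since $\gamma^X_\ell\geq\underline{\nu}$, the limits of~\eqref{eq:X} and~\eqref{eq:D} are
\[
  \ip{\nabla_{\X}g(\bar\X,\bar\D\bar\A)}{\X-\bar\X}\geq0
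  \qquad\text{and}\qquad
  \ip{\bar\D\bar\A-\cE(\bar\X)}{(\vd-\bar\vd^j)\bar\A_{j\cdot}}\geq0
\]
for all $\X\in\cX$, all $j$ and all $\norm{\vd}\leq1$. The first expression is the derivative of $f$ at $\bar\W$ in the direction $\X-\bar\X$ of the image. The second, multiplied by $\mu$, is the derivative in the direction $\vd-\bar\vd^j$ of the $j$-th atom. Thus $\bar\W$ is stationary in every block.
\end{IEEEproof}

Theorem~\ref{thm:main} contains~\cite[Theorem~2]{TEM16}. That result assumes $\mu\geq1$ and a condition of the form $\underline{\nu}\leq\gamma^X_\ell,\gamma^{a,i}_\ell,\norm{(\A_{(\ell)})_{j\cdot}}^2\leq\bar\nu$. This condition can be read as two-sided bounds on all three quantities, or as a lower bound on the step sizes and an upper bound on the row norms. Both readings imply our hypothesis. (It is remarked in~\cite{TEM16} that $\mu\geq1$ can be avoided by scaling the subproblems differently.)

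\section{Discussion and Conclusion}\label{sec:conclusion}
Our proof shares with the block proximal gradient analyses~\cite{BST14,XY17} the use of a decreasing objective and a passage to the limit. It dispenses with three other parts of those arguments.

First, it needs no sufficient-decrease estimate for the nonsmooth block, such as~\cite[Lemma~2.3]{BT09}, which is used in~\cite{TEM16}. The difference $\A_{(\ell+1)}-\A_{(\ell)}$ is never estimated.

Second, the atom updates are not recast as gradient steps. Their step sizes would be $\norm{(\A_{(\ell+1)})_{j\cdot}}^{-2}$, which is why the usual route needs bounds on the rows of $\A$ and a separate treatment of unused atoms. In fact, its central assertion $\W_{(\ell+1)}-\W_{(\ell)}\to\mathbf{0}$ can fail in the setting of Theorem~\ref{thm:main}. If $\A_{(0)}=\mathbf{0}$ and $\lambda\geq\mu\sqrt{s}$, then $\lvert\langle\vd^j,\vx^i\rangle\rvert\leq\sqrt{s}$ keeps all codes at zero, and the whole dictionary is redrawn in every iteration.

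Third, the limit is taken directly in~\eqref{eq:A}, \eqref{eq:X} and~\eqref{eq:D}. No subgradient bound, Lipschitz estimate for $\nabla g$, or further subsequence of step sizes is required. In particular, the proof is unchanged if the quartic data term is replaced by any continuously differentiable function of $\X$.

Like the original theorem, ours concerns accumulation points. We make no claim about convergence of the whole sequence, about rates, or about the heuristic line search used in the experiments of~\cite{TEM16}.

\appendices
\section{Step Size Bounds}\label{app:steps}
With backtracking, the remaining hypothesis of Theorem~\ref{thm:main} always holds, by the following standard computation.

\begin{prop}
The Armijo search terminates, and $\inf_\ell\gamma^X_\ell>0$. Suppose further that each search for a code step size starts from a fixed $\gamma_0>0$ or from the previously accepted value, and shrinks by a factor $\rho\in(0,1)$. Then $\gamma^A_\ell\geq\min\{\gamma_0,\rho/n\}$.
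\end{prop}
\begin{IEEEproof}
The Hessian of $g(\cdot,\Z)$ does not depend on $\Z$. Let $L>0$ bound its spectral norm on the compact set $\cX$. For a trial step size $\gamma$, put $\mH\define\proj_{\cX}(\X_{(\ell)}-\gamma\Gam_\ell)-\X_{(\ell)}$. Then~\eqref{eq:proj} with $\vc=\X_{(\ell)}$ gives $\langle\Gam_\ell,\mH\rangle\leq-\norm{\mH}^2/\gamma$. By Taylor's theorem,
\[
  g(\X_{(\ell)}+\mH,\Z^0_\ell)-g(\X_{(\ell)},\Z^0_\ell)\leq\big(\tfrac{L}{2}-\tfrac{1}{\gamma}\big)\norm{\mH}^2 .
\]
So every $\gamma\leq1/L$ passes the test~\eqref{eq:armijo}, and $\gamma^X_\ell\geq\min\{\bar\eta,\eta/L\}$. Likewise, $\norm{\D}_2^2\leq\norm{\D}^2\leq n$ on $\cD$, so every $\gamma\leq1/n$ passes the test of Section~\ref{subsec:A}. An accepted code step size therefore equals the starting value of its search or exceeds $\rho/n$, and the bound follows by induction.
\end{IEEEproof}

Accumulation points also always exist, since $\cX$ and $\cD$ are compact and $\lambda\sum_i\norm{\va^i_{(\ell)}}_1\leq f(\W_{(\ell)})\leq f(\W_{(0)})$.

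\section{The Order of the Atom Updates}\label{app:order}
The dictionary step in the pseudocode~\cite[Algorithm~1]{TEM16} carries the subscript $(\ell)$ on all its inputs. Taken literally, it would update all atoms simultaneously, and from the old codes and image. We show that either departure from Section~\ref{subsec:D} would make the theorem false, so the subscripts have to be understood as denoting the latest values.

In both examples, $K_1=0$, $\mu=1$, $\cF$ and $\cE$ are identity maps (the patches are the columns of $\X$), all entries of $\Y$ equal~$2$, and all entries of $\X_{(0)}$ equal~$1$. At this image, $\Gam_\ell=-\Z^0_\ell$. So the image stays fixed, with $\gamma^X_\ell=\bar\eta$, as long as $\Z^0_\ell$ is entrywise nonnegative, which it will be. The step sizes and the row norms of $\A$ will be positive constants, so all bounds assumed in~\cite[Theorem~2]{TEM16} hold.

\emph{Simultaneous updates.} Let $(s,n,p)=(2,3,4)$, $\lambda=\tfrac{23}{70}$ and $\gamma^{a,i}_\ell=\tfrac14$. Let all entries of $\A_{(0)}$ be $\tfrac{5}{14}$ and all atoms be $\vd=(\tfrac35,\tfrac45)^\top$. Each column of $\X-\D\A$ is $\vr=(\tfrac{5}{14},\tfrac{2}{14})^\top$. Since $\langle\vd,\vr\rangle=\lambda$, the codes do not change. Each atom moves to the projection of $\vd+\tfrac{14}{5}\vr=(\tfrac85,\tfrac65)^\top$ onto the unit ball, which is $\vd'=(\tfrac45,\tfrac35)^\top$. By symmetry of the two coordinates, the iterates have period two. The starting point is not stationary, because $\langle\vr,\vd'-\vd\rangle=\tfrac{3}{70}>0$. As $\A$ and $\X$ are constant, this example also covers the fully literal reading.

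\emph{Old codes.} Let $(s,n,p)=(1,1,2)$, $\lambda=\tfrac14$ and $\gamma^{a,i}_\ell=\tfrac12$. Start with the atom $d=1$ and both codes equal to $-\tfrac14$. The new codes are $\cS_{1/8}(\tfrac38)=\tfrac14$, while the atom computed from the old codes is $\proj_{[-1,1]}(-4)=-1$. Thus $(\A,\D)$ changes sign in every iteration. The starting point is not stationary, because $\partial f/\partial d=\tfrac58>0$ there and $d$ may be decreased.

\end{document}
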